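# The optimal density exponent for input-preserving (ε,δ)-abstractions of linear Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal logic controllers for stochastic systems can be computed on discrete models that are tied to the system by an $(\epsilon,\delta)$-probabilistic simulation relation. We ask how many states such a model needs, and whether regular grids are optimal. We consider observable linear systems with non-degenerate Gaussian noise, abstractions on the whole state space that pass inputs on unchanged, and small $\delta\le\epsilon\le1$. Size is measured by the largest number of abstract states per unit ball. We determine the optimal size up to logarithmic factors, with an exponent read off the Jordan form. If at least two eigenvalues, counted with multiplicity, lie on the unit circle, and all eigenvalues there are roots of unity, then every lattice with a translation-invariant relation is polynomially suboptimal. The optimal exponent is attained by choosing the representative points of a grid at random.

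## 1 Introduction

Abstraction-based synthesis replaces a stochastic system by a discrete Markov decision process, and its cost is governed by the number of states of that process. Haesaert, Soudjani and Abate [7] make such synthesis robust to an output error $\epsilon$ and a transition error $\delta$. Their Bellman operator subtracts $\delta$ at every step, so a task that takes $T$ steps calls for $\delta$ of order $1/T$. The growth of the abstraction as $\delta\to0$ is therefore the price of long tasks.

For linear systems, the construction in [7] partitions the state space and selects a representative point in each cell. It leaves the choice of these points open, and its analysis uses only the diameter of the cells. In this work we show that the choice can change the exponent of $\delta$.

For a controlled random walk in $\mathbb R^n$, with $\epsilon$ fixed and inputs passed on unchanged, a lattice with a translation-invariant relation needs order $\delta^{-n}$ states per unit ball. Random representative points need only $\delta^{-(n+1)/2}$, up to logarithms, and no abstraction has a smaller exponent. Theorem 1 gives the optimal exponent for every observable linear system with non-degenerate Gaussian noise.

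**Related Work.** The relations studied here were introduced in [6] and applied to temporal logic in [7,8]. Gridding procedures based on the continuity of the kernel [4] use cells of diameter of order $\delta$. The closest work is that of van Huijgevoort and Haesaert [9], who spend the budget $\delta$ on a shift of the noise that keeps the error in a controlled-invariant set. We use their idea in both of our constructions. Theorem 2 identifies its limit on lattices, and Theorem 1 goes past that limit.

These works give sufficient conditions. The aspect ratio of deterministic grids is optimised in [16], and convergence under refinement is studied in [5]. Minimising approximate quotients of finite chains is NP-hard [10]. Rate-distortion lower bounds for abstractions of deterministic systems appear in [3]. We know of no earlier bound on the optimal density of $(\epsilon,\delta)$-abstractions that is matched by a construction.

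Our methods borrow from discrepancy theory. The exponent $(n+1)/2$ and the use of caps go back to Schmidt's bound for convex sets [14], nearly matched in [15,2]. Lattices are known to be suboptimal for that problem [13]. Our couplings adapt the bisection scheme of Ajtai, Komlós and Tusnády [1]; see also [11].

Section 2 formulates the problem and Section 3 answers it. Section 4 describes the construction, which Section 5 illustrates. All proofs are in the appendix.

## 2 Problem statement: the size of an abstraction

### 2.1 Preliminaries and notations

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball, and $D[\theta]:=\sup_{z\in D}\theta\cdot z$ for the support function of a set $D$. The letter $c$ denotes a positive constant that may change from line to line. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the matrices $A,C,\Sigma$ below.

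We often use the following *correction principle*. Suppose that a coupling gives an event probability at least $1-\delta'$, and that its marginals are changed by $\delta_1$ and $\delta_2$ in total variation. Then the new marginals have a coupling that gives the event probability at least $1-\delta'-\delta_1-\delta_2$. It is obtained by gluing on maximal couplings. These are explicit in the densities, so Borel dependence on parameters is preserved.

### 2.2 Linear models and their abstractions

The concrete model $\mathbf M$ is the general Markov decision process (gMDP)
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t),$$
with $x(t)\in\mathbb R^n$, an arbitrary initial law, and inputs in a non-empty closed set $\mathbb U$. The $w(t)$ are independent with law $\mathcal N(0,\Sigma)$. Throughout, **$\Sigma$ is positive definite and $(A,C)$ is observable.**

**Definition 1 (Abstraction).** An $(\epsilon,\delta)$-abstraction is a gMDP $\hat{\mathbf M}$ with countable state set $\mathbb S$, input set $\mathbb U$, kernel $\hat{\mathbb T}$ and output map $\hat y$, together with Borel sets $F(s)\subset\mathbb R^n$, called *fibres*, such that:

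- **A1.** $|\hat y(s)-Cx|\le\epsilon$ whenever $x\in F(s)$.
- **A2.** For $x\in F(s)$ and $u\in\mathbb U$, there is a coupling of $S\sim\hat{\mathbb T}(\cdot\mid s,u)$ and $X\sim\mathcal N(Ax+Bu,\Sigma)$, Borel in $(s,x,u)$, with $\mathbb P(X\in F(S))\ge1-\delta$.
- **A3.** The two initial laws have such a coupling as well.

This is the relation $\hat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ of [7] with the identity interface. It also gives $\mathbf M\preceq^\delta_\epsilon\hat{\mathbf M}$, so both the lower and the upper bounds of [7] on satisfaction probabilities apply. Fibres may overlap and may have any shape.

**Definition 2 (Density).** The *density* of an abstraction is
$$\sup_{x\in\mathbb R^n}\#\{s\in\mathbb S: F(s)\cap(x+\mathcal B)\neq\emptyset\}.$$
A *lattice abstraction* is one in which $\mathbb S$ is a translate of a full-rank lattice in $\mathbb R^n$ and $F(s)=s+K$ for a single set $K$. Its kernel, outputs and couplings are unrestricted.

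A uniform grid with an ellipsoidal relation is a lattice abstraction. When a specification confines the state to a bounded region, one keeps only the states whose fibres meet that region, and the density bounds their number.

### 2.3 Problem statement

**Problem 1.** Determine the least density $\mathsf D(\epsilon,\delta)$ of an $(\epsilon,\delta)$-abstraction.

**Problem 2.** Compare it with the least density $\mathsf D_{\rm lat}(\epsilon,\delta)$ of a lattice abstraction.

## 3 Quantifying the density using the Jordan form

### 3.1 The optimal exponent

Let $A$ have $n_+$ eigenvalues outside the unit circle and $n_0$ on it, counted with algebraic multiplicity. Let the latter form $J$ Jordan blocks over $\mathbb C$, the smallest of size $k$. Put $1/k:=0$ if $n_0=0$, and define
$$\nu:=n_++\frac{n_0}{2}+\frac1{2k},\qquad \nu_{\rm lat}:=n_++\frac{n_0}{2}+\frac J2 .$$
From now on **$0<\delta\le\epsilon\le1$ and $\delta\le\delta_0$**, where $\delta_0>0$ is a sufficiently small constant.

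**Theorem 1.** *Under these assumptions,*
$$\epsilon^{-n}(\epsilon/\delta)^{\nu}\ \lesssim\ \mathsf D(\epsilon,\delta)\ \lesssim\ \epsilon^{-n}(\epsilon/\delta)^{\nu}\log^{10n}(1/\delta).$$

**Theorem 2.** *Under the same assumptions, $\mathsf D_{\rm lat}(\epsilon,\delta)\lesssim\epsilon^{-n}(\epsilon/\delta)^{\nu_{\rm lat}}$. If every eigenvalue of $A$ on the unit circle is a root of unity, then*
$$\mathsf D_{\rm lat}(\epsilon,\delta)\asymp\epsilon^{-n}(\epsilon/\delta)^{\nu_{\rm lat}}.$$

The exponents agree if $n_0\le1$, and $\nu<\nu_{\rm lat}$ otherwise. This yields the following dichotomy.

**Corollary 1.** *Suppose that the eigenvalues on the unit circle are roots of unity. If $n_0\le1$, lattice abstractions are optimal up to a constant. If $n_0\ge2$ and $\epsilon$ is fixed, they are suboptimal by a positive power of $1/\delta$.*

*Remark 1.* Suppose that an interface changes $Bu$ by at most $\eta$. By the correction principle, it can be replaced by the identity at the price of increasing $\delta$ by $O(\eta)$. The lower bounds therefore also cover interfaces with $\eta=O(\delta)$, provided the increased $\delta$ remains in the stated range. They do not cover interfaces that reserve a fixed share of the input for stabilising the error.

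### 3.2 Scales of the error dynamics

A linear change of coordinates alters densities by a bounded factor, so we take $A$ block diagonal. There is at most one stable block and at most one unstable block. The other blocks are *marginal*, of the form $\lambda(I+N)$ with $|\lambda|=1$ and $N$ the upper shift of size $k_b$. Such a block acts on $\mathbb R^{k_b}$ if $\lambda=\pm1$, and on $\mathbb C^{k_b}=\mathbb R^{2k_b}$ for a conjugate pair. We write $z_b$ for the part of $z$ in block $b$, and $d_b$ for its real dimension.

Each block receives a time scale $L_b$, and each of its real coordinates $i$ a length $f_i$:

| block | $L_b$ | $f_i$ |
|---|---|---|
| stable | $1$ | $\epsilon$ |
| unstable | $1$ | $\delta$ |
| marginal | $(\epsilon/\delta)^{1/k_b}$ | $\epsilon L_b^{1-j}$ in the $j$-th entry |

Put $h_i:=f_i/L_b$ and $L:=\max_bL_b=(\epsilon/\delta)^{1/k}$. Then $\delta\le h_i\le f_i\le1$, and multiplying out gives
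$$\prod_ih_i=\epsilon^n(\delta/\epsilon)^{\nu_{\rm lat}},\qquad \mathsf v:=L^{-1/2}\prod_i\sqrt{f_ih_i}=\epsilon^n(\delta/\epsilon)^{\nu}.\tag{1}$$
Let $U$ multiply each marginal block by its $\lambda$ and fix the other blocks. The first lemma combines the noise shift of [9] with a low-gain design [12].

**Lemma 1.** *There are Euclidean norms on the blocks with $\|z_b\|^2\asymp\sum_{i\in b}(z_i/f_i)^2$, a block diagonal matrix $\bar A$, and a constant $c_0\in(0,1)$ such that:*

*(a) $\|(\bar Az)_b\|\le(1-c_0/L_b)\|z_b\|$.*

*(b) If all $\|z_b\|\le1$, then $|z|\le1$, $|Cz|\le\epsilon$, and $\mathcal N(Az,\Sigma)$ is within $\delta/8$ of $\mathcal N(\bar Az,\Sigma)$ in total variation.*

*(c) $U$ preserves the norms, and $\|(Az-Uz)_b\|\lesssim\|z_b\|/L_b$.*

The set
$$H:=\{v:\|v_b\|\le1/L_b\text{ for all }b\}$$
is comparable to the box with sides $h_i$, and it contains a ball of radius $\asymp\delta$.

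The next lemma shows that no abstraction has fibres much larger than the box with sides $f_i$. Given an abstraction, let $\Delta:=\bigcup_s(F(s)-F(s))$, and let $D$ be the closed convex hull of $\Delta$.

**Lemma 2.** *The set $D$ has non-empty interior, $AD\subset D+c\delta\mathcal B$, and $\|z_b\|\lesssim1$ for all $z\in D$ and all $b$.*

## 4 Abstractions with random representative points

In this section $n_0\ge2$ and $\Lambda:=4\log(1/\delta)$.

### 4.1 A relation with a curved boundary

Define
$$\Psi(z):=\sum_b e^{\Lambda(\|z_b\|^2-1)},\qquad K:=\{z:\Psi(z)\le1\}.$$
Every $z\in K$ has $\|z_b\|\le1$ for all $b$. Conversely, $K$ contains every $z$ with $\|z_b\|^2\le1/2$ for all $b$.

Call a centred ellipsoid $E$ *admissible* if
$$\Lambda^{-3}H\subset E\subset\mathcal B\qquad\text{and}\qquad\operatorname{vol}E\ge\Lambda^{-3n}\mathsf v .$$

**Lemma 3.** *For each $z\in K$ there is an admissible ellipsoid $E_z$, continuous in $z$, with $\bar Az+E_z\subset K$.*

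Thus the rounding error may range over a volume of about $\mathsf v$. However, the orientation of $E_z$ depends on the current error $z$, which the abstract model does not know. One abstract transition law has to serve all orientations.

### 4.2 One set of points for all ellipsoids

Fix a coordinate $i_*$ in a block with $L_b=L$. Partition $\mathbb R^n$ into a grid of cells $Q$ with sides
$$q_{i_*}:=\Lambda^{-10}h_{i_*},\qquad q_i:=\Lambda^{-10}\sqrt{f_ih_i}\quad(i\ne i_*).$$
Each cell has volume $\Lambda^{-10n}\mathsf v$. Take a box made of cells, with sides between $\Lambda^2$ and $2\Lambda^2$. Choose independent uniform points $p_Q\in Q$ for the cells in this box, and extend the choice periodically. Let $\Pi$ map each cell to its point.

The abstract model has the form used in [7]:
$$s(t+1)=\Pi\big(As(t)+Bu(t)+w(t)\big),\qquad \hat y(s)=Cs,\qquad F(s)=s+K.\tag{2}$$
Its initial state is $\Pi(x(0))$. The coupling with $\mathbf M$ no longer identifies the two noises. It comes from the next lemma, where $\Pi\gamma$ is the image of a measure $\gamma$ under $\Pi$.

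**Lemma 4.** *Fix $m\in\mathbb R^n$ and an admissible $E$, and let $\gamma=\mathcal N(m,\Sigma)$. With probability at least $1-e^{-\Lambda^2}$ over the points $p_Q$, there is a coupling of $Y\sim\gamma$ and $S\sim\Pi\gamma$ with*
$$\mathbb P\big(Y-S\in\tfrac12E\big)\ge1-\delta/2 .$$

## 5 Toy example

Consider a planar robot $x(t+1)=x(t)+u(t)+w(t)$ whose position is observed, and take discs of radius $\epsilon$ as fibres. Suppose that the error $x-s$ lies on the boundary of the disc. A shift of the noise moves it inwards by about $\delta$. The next rounding error may then be about $\delta$ radially and $\sqrt{\epsilon\delta}$ tangentially.

A square grid cannot use the tangential room. When the error points along an axis, the radial rounding error is comparable to the grid step, so the step must be $O(\delta)$. Random points have no such bad direction, and polylogarithmically many of them per area $\delta\sqrt{\epsilon\delta}$ suffice.

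For fixed $\epsilon$, Theorems 1 and 2 give the following exponents of $1/\delta$.

| system | lattice | optimal |
|---|---|---|
| planar robot | $2$ | $3/2$ |
| $n$ single integrators | $n$ | $(n+1)/2$ |
| one double integrator | $3/2$ | $5/4$ |
| three double integrators | $9/2$ | $13/4$ |

## 6 Conclusions and future work

We have determined the optimal density exponent of input-preserving $(\epsilon,\delta)$-abstractions for observable linear systems with non-degenerate Gaussian noise, for small $\delta\le\epsilon\le1$. The results are asymptotic, and the power of the logarithm has not been optimised. The lower bound of Theorem 1 finds a crowded ball in every abstraction on $\mathbb R^n$; it does not assert that a prescribed bounded region is crowded. Degenerate noise, general interfaces, and lattice abstractions of irrational rotations remain open.

## References

1. M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.
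2. J. Beck. On the discrepancy of convex plane sets. *Monatsh. Math.* 105, 1988.
3. G. Delimpaltadakis, G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.
4. S. Esmaeil Zadeh Soudjani, A. Abate. Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes. *SIAM J. Appl. Dyn. Syst.* 12, 2013.
5. I. Gracia, M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377.
6. S. Haesaert, S. Esmaeil Zadeh Soudjani, A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM J. Control Optim.* 55, 2017.
7. S. Haesaert, S. Soudjani, A. Abate. Temporal logic control of general Markov decision processes by approximate policy refinement. arXiv:1712.07622.
8. S. Haesaert, S. Soudjani. Robust dynamic programming for temporal logic control of stochastic systems. *IEEE Trans. Autom. Control* 66, 2021.
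9. B. C. van Huijgevoort, S. Haesaert. Similarity quantification for linear stochastic systems: a coupling compensator approach. *Automatica* 144, 2022.
10. S. Kiefer, Q. Tang. Approximate bisimulation minimisation. arXiv:2110.00326.
11. T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.
12. Z. Lin. *Low Gain Feedback*. Springer, 1999.
13. F. Pillichshammer, M. Sonnleitner. A note on isotropic discrepancy and spectral test of lattice point sets. *J. Complexity* 58, 2020.
14. W. M. Schmidt. Irregularities of distribution IX. *Acta Arith.* 27, 1975.
15. W. Stute. Convergence rates for the isotrope discrepancy. *Ann. Probab.* 5, 1977.
16. A. Weber, M. Rungger, G. Reissig. Optimized state space grids for abstractions. arXiv:1711.01637.

## A Additional proofs

### Proof of Lemma 1

On the stable block take $\bar A=A$ and a Lyapunov norm divided by $\epsilon$. On the unstable block take $\bar A=0$ and the norm $|z_b|/\delta$.

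In the coordinates $z_i/f_i$, a marginal block becomes $\lambda(I+N/L_b)$. Let $G$ be the companion matrix of $(t+1)^{k_b}$, which differs from $N$ only in its last row. Since $I+G$ is nilpotent, there is a Hermitian norm, independent of $L_b$, in which $\|I+G\|\le1/2$. Use this norm and set
$$\bar A_b:=\lambda(I+G/L_b)=\lambda\big[(1-1/L_b)I+(I+G)/L_b\big].$$
Its norm is at most $1-1/(2L_b)$. This proves (a), and (c) follows from the form of the blocks.

The last entry of a marginal block has $f_i/L_b=\delta$. Hence $|(Az-\bar Az)_b|\lesssim\delta\|z_b\|$ in every block. Also $|z_b|\lesssim\epsilon\|z_b\|$. The total variation distance between Gaussians with covariance $\Sigma$ is at most a constant times the distance between their means. Multiplying all norms by a large constant therefore gives (b). ∎

### Two tools for the lower bounds

Fix an abstraction and an input $u$. Given $x_+,x_-\in F(s)$, glue their two couplings along the common marginal $S$. This produces $X_\pm=Ax_\pm+Bu+w_\pm$, where each $w_\pm$ has law $\mathcal N(0,\Sigma)$ and
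$$\mathbb P\big(X_+\in F(S)\text{ and }X_-\in F(S)\big)\ge1-2\delta.\tag{3}$$

**Lemma 5.** *Let $g_+$ and $g_-$ each have law $\mathcal N(0,\varsigma^2)$, and suppose that $\mathbb P(g_+-g_-\le a)\ge1-2\delta$. Then $a\ge-c\varsigma\delta$. Moreover, $|g_+-g_-|\le c(|a|+\varsigma\delta)$ with probability at least $4/5$.*

*Proof.* The case $\varsigma=0$ is trivial, so scale to $\varsigma=1$. Let $\Phi$ be the standard normal distribution function. The inequality $g_+-g_-\le a$ forces $g_+\le a/2$ or $g_-\ge-a/2$. Thus $2\Phi(a/2)\ge1-2\delta$, which gives the first claim.

The variable $Z=\Phi(g_+)-\Phi(g_-)$ has mean zero, and $\mathbb E\max(Z,0)\le|a|+2\delta$. Hence $\mathbb E|Z|\le2|a|+4\delta$. With probability at least $4/5$, we have both $|Z|\le20|a|+40\delta$ and $g_\pm\in[-2,2]$. On that interval $\Phi'$ is bounded below. ∎

### Proof of Lemma 2

By A3 some fibre is non-empty. By A2 and the countability of $\mathbb S$, some fibre has positive volume. So $D$ has non-empty interior.

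Let $z=x_+-x_-$ with $x_\pm\in F(s)$, and let $\theta$ be a unit vector with $D[\theta]<\infty$. By (3), with probability at least $1-2\delta$,
$$\theta\cdot(w_+-w_-)\le D[\theta]-\theta\cdot Az .$$
Lemma 5 gives $\theta\cdot Az\le D[\theta]+c\delta$. Hence $A\Delta$, and with it $AD$, lies in the closed convex set $D+c\delta\mathcal B$.

Each $z\in D$ therefore starts a sequence $z(t)\in D$ with $|z(t+1)-Az(t)|\le c\delta$. By A1, $|Cz(t)|\le2\epsilon$, so $|CA^tz|\lesssim\epsilon$ for $t<n$. Observability gives $|z|\lesssim\epsilon$ on $D$, which settles the stable block.

On the unstable block, boundedness of the sequence gives
$$z_b=-\sum_{t\ge0}A_b^{-t-1}\big(z(t+1)-Az(t)\big)_b=O(\delta).$$

On a marginal block with entries $z_{b,j}$, the first entry of $\lambda^{-t}z_b(t)$ equals
$$\mathsf p(t)+O(\delta t^{k_b}),\qquad \mathsf p(t):=\sum_{j=1}^{k_b}\binom t{j-1}z_{b,j}.$$
Thus $|\mathsf p(t)|\lesssim\epsilon$ at $t=0,\lceil L_b\rceil,\dots,(k_b-1)\lceil L_b\rceil$. By interpolation, the coefficient of $t^l$ in $\mathsf p$ is $O(\epsilon L_b^{-l})$. The entry $z_{b,j}$ is a fixed linear combination of the coefficients with $l\ge j-1$. Hence $|z_{b,j}|\lesssim\epsilon L_b^{1-j}$. ∎

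### Proof of Theorem 1, lower bound

We show that the successor of a nearly extremal pair of points must fall into small caps of the fibres.

*An extremal pair.* Let $r_b:=\sup_{z\in\Delta}\|z_b\|$. By Lemma 2, $0<r_b\lesssim1$. Define the quadratic form
$$V(z):=\sum_b\frac{L_b}{r_b}\|z_b\|^2,$$
with inner product $\langle\cdot,\cdot\rangle_V$, and let $V^*:=\sup_\Delta V$. Choose $x_\pm$ in a common fibre such that $z=x_+-x_-$ has $V(z)\ge V^*-1$. Put $\zeta:=Az$.

By Lemma 1(c), $\|\zeta_b\|\lesssim r_b$ and $\big|\|\zeta_b\|^2-\|z_b\|^2\big|\lesssim r_b^2/L_b$. Therefore
$$V(\zeta)=V^*+O(1),\qquad |\langle \zeta,v\rangle_V|\lesssim\sum_bL_b\|v_b\|\lesssim|v|/\delta\quad(v\in\mathbb R^n).\tag{4}$$
For every $z'\in\Delta$ we also have
$$\langle \zeta,z'\rangle_V\le\tfrac12\big(V(\zeta)+V(z')\big)\le V^*+c.\tag{5}$$

Now $X_+-X_-=\zeta+w_+-w_-$. By (3)–(5), Lemma 5 applies to $g_\pm=\langle \zeta,w_\pm\rangle_V$, with $a=O(1)$ and $\varsigma\lesssim1/\delta$. So there is a constant $c_1$ such that, with probability at least $4/5-2\delta$, the point $X_+$ lies in $\operatorname{Cap}(S)$, where
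$$\operatorname{Cap}(s):=\{p\in F(s):\ \langle \zeta,p-q\rangle_V\ge V^*-c_1\text{ for some }q\in F(s)\}.$$

*Caps are small.* Fix a point $p_0$ of a cap, with witness $q_0$. Let $p$ be any point of the same cap, with witness $q$. By (5),
$$\langle \zeta,p-q_0\rangle_V=\langle \zeta,p-q\rangle_V+\langle \zeta,p_0-q_0\rangle_V-\langle \zeta,p_0-q\rangle_V\ge V^*-c.$$
Since $p-q_0\in\Delta$, the vector $v=p-q_0-\zeta$ satisfies $|\langle \zeta,v\rangle_V|\le c$ and
$$V(v)=V(p-q_0)-2\langle \zeta,p-q_0\rangle_V+V(\zeta)\le c.$$
So every cap lies in a translate of $\{v: V(v)\le c,\ |\langle \zeta,v\rangle_V|\le c\}$.

Let $b_*$ be a block with $L_{b_*}=L$. Then $\max(1,V(\zeta))\gtrsim V^*\ge Lr_{b_*}$. The volume of the set above is therefore at most a constant times
$$\frac{\operatorname{vol}\{V\le1\}}{\sqrt{\max(1,V(\zeta))}}\ \lesssim\ \frac{\prod_i\sqrt{f_ih_i}\ \prod_br_b^{d_b/2}}{\sqrt{Lr_{b_*}}}\ \lesssim\ \mathsf v,$$
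where the last step uses $r_b\lesssim1$ and $d_{b_*}\ge1$.

*Counting.* With probability at least $1/2$, the point $X_+$ lies both in some cap and in a ball of constant radius about its mean. Its probability density is bounded, so $\gtrsim1/\mathsf v$ fibres meet that ball. Cover the ball by boundedly many unit balls and use (1). ∎

### Proof of Theorem 2

*Upper bound.* Take a grid whose sides are small constant multiples of the $h_i$, so that the centred cell lies in $c_0H$. Use (2) with the cell centres as representative points, and with $K$ replaced by $K_0:=\{z:\|z_b\|\le1\text{ for all }b\}$. Conditions A1 and A3 are immediate.

Let $z=x-s\in K_0$. Draw $Y\sim\mathcal N(As+Bu,\Sigma)$, and put $S=\Pi(Y)$ and $X=Y+\bar Az$. By Lemma 1(a),
$$X-S\in\bar Az+c_0H\subset K_0 .$$
Lemma 1(b) and the correction principle give A2. The density is $\lesssim1/\prod_ih_i$.

*Lower bound.* Consider any lattice abstraction, with fibres $s+K'$. By Lemmas 1(c) and 2,
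$$UD\subset AD+cH\subset D+cH .$$
We have $UH=H$, and $U^l=I$ for some $l$ that depends only on $A$. Iterating gives $U^{l-1}D\subset D+cH$. Applying $U$ once more gives
$$D\subset UD+cH\subset AD+cH.\tag{6}$$

Let $\theta$ be a non-zero vector of the dual lattice. We first note that $|\theta|\gtrsim1$. Indeed, by Lemma 2 the fibres lie in parallel slabs of bounded width, spaced $1/|\theta|$ apart. If this spacing exceeded a suitable constant, the fibres would miss a slab of unit width within bounded distance of any given point. This contradicts A2 for small $\delta$.

Put $\eta:=H[\theta]\gtrsim\delta|\theta|$. By (6) and Lemma 2, there are $x_\pm$ in a common fibre with $\theta\cdot A(x_+-x_-)=D[\theta]+O(\eta)$. Apply (3) and Lemma 5 to $g_\pm=\theta\cdot w_\pm$. With probability at least $1/2$,
$$X_\pm-S\in K'\qquad\text{and}\qquad\theta\cdot(X_+-X_-)\ge D[\theta]-c\eta .$$
Since $D[\theta]=K'[\theta]+K'[-\theta]$, this event implies
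$$K'[\theta]-c\eta\le\theta\cdot(X_+-S)\le K'[\theta].$$
The number $\theta\cdot S$ is constant modulo 1. Hence $\theta\cdot X_+$ modulo 1 lies in a fixed arc of length $c\eta$ with probability at least $1/2$. Its density is bounded because $|\theta|\gtrsim1$. We conclude that $H[\theta]\gtrsim1$.

So a constant multiple of the polar body $H^\circ$ contains no non-zero dual vector. By Minkowski's theorem, the dual lattice has covolume $\gtrsim\operatorname{vol}H^\circ\asymp1/\prod_ih_i$. This covolume equals the number of points of $\mathbb S$ per unit volume, and (1) completes the proof. ∎

### Proof of Lemma 3

Put $\zeta:=\bar Az$ and
$$a_b:=e^{\Lambda(\|\zeta_b\|^2-1)},\qquad\sigma:=\sum_b\frac{a_b}{L_b},\qquad\ell(v):=\frac1\sigma\sum_ba_b\langle \zeta_b,v_b\rangle,$$
with the real inner products of the block norms. Define
$$E_z:=\Big\{v:\sum_bL_b\|v_b\|^2+\ell(v)^2\le\Lambda^{-4}\Big\}.$$

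*Admissibility.* On $H$ we have $|\ell|\le1$ and $\sum_bL_b\|v_b\|^2\le n$. So $\Lambda^{-3}H\subset E_z$, and $E_z\subset\mathcal B$ by Lemma 1(b). Since $\sum_ba_b^2/L_b\le L\sigma^2$, the Cauchy–Schwarz inequality gives
$$\ell(v)^2\le L\sum_bL_b\|v_b\|^2.$$
The rank-one term $\ell^2$ thus multiplies the determinant of the quadratic form by at most $1+L$. Hence $\operatorname{vol}E_z\gtrsim\Lambda^{-2n}\mathsf v$, and $E_z$ is admissible.

*Invariance.* Let $v\in E_z$ and $\tau_b:=\Lambda(2\langle \zeta_b,v_b\rangle+\|v_b\|^2)$. Then $|\tau_b|\le3\Lambda^{-1}L_b^{-1/2}$. Using $e^\tau\le1+\tau+\tau^2$ for $|\tau|\le1$,
$$\Psi(\zeta+v)=\sum_ba_be^{\tau_b}\le\Psi(\zeta)+\sigma\big(2\Lambda^{-1}+\Lambda^{-3}+9\Lambda^{-2}\big)\le\Psi(\zeta)+\sigma .$$
As $\sigma\le\Psi(\zeta)$, we are done if $\Psi(\zeta)\le1/2$.

Otherwise $\sigma\ge1/(2L)\ge\delta/2$. Blocks with $\|\zeta_b\|^2<1/2$ have $a_b\le\delta^2$, so they contribute at most half of $\sigma$. For the other blocks, Lemma 1(a) gives $\|z_b\|^2\ge\|\zeta_b\|^2+c_0/L_b$. Since $\|z_b\|\ge\|\zeta_b\|$ in every block,
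$$\Psi(z)-\Psi(\zeta)\ge c_0\Lambda\sigma/2\ge\sigma .$$
Thus $\Psi(\zeta+v)\le\Psi(z)\le1$. ∎

### Proof of Lemma 4

Choose affine coordinates $\xi$ in which $\gamma$ is standard and the axes of $E$ are the coordinate axes. This distorts lengths and volumes by bounded factors. Let $\varphi$ be the standard density, and $\varphi_1$ its one-dimensional factor.

Write the semi-axes of $E$ as $8\sqrt n\,e_i$, with $e_1\le\dots\le e_n\lesssim1$. Then
$$\prod_i[-e_i,e_i]\subset\tfrac18E,\qquad e_1\gtrsim\Lambda^{-3}\delta,\qquad\prod_ie_i\gtrsim\Lambda^{-3n}\mathsf v .$$
Let $W:=[-\Lambda,\Lambda]^n$ in these coordinates. The cells that meet $W$ are distinct modulo the period, so their points are independent. These cells have diameter $O(\Lambda^{-10})$, and $|\nabla\log\varphi|\lesssim\Lambda$ on them.

*Step 1: removing the bias.* On a cell $Q$ that meets $W$, transport the uniform law to $\gamma(\cdot\mid Q)$ by successive conditional quantiles in the original coordinates. The $i$-th conditional density is $(1+O(\Lambda q_i))/q_i$. So coordinate $i$ moves by $O(\Lambda q_i^2)=O(\Lambda^{-19}h_i)$.

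The image $p_Q'$ of $p_Q$ therefore has law $\gamma(\cdot\mid Q)$, and $p'_Q-p_Q\in\frac18E$. For all other cells put $p'_Q=p_Q$. Let $\mu$ be the measure with mass $\gamma(Q)$ at each $p'_Q$. Then $\mathbb E\mu(R)=\gamma(R)$ for every box $R\subset W$. Both $\mu$ and $\gamma$ give mass $O(e^{-(\Lambda-1)^2/2})$ to the complement of $W$.

*Step 2: bisection.* Start with the box $W$. At each stage, all current boxes have the same sides $l_i$. Put $t:=\max_il_i/e_i$. If $t\le1$, stop. Otherwise halve all boxes along the first coordinate that attains the maximum. The value of $t$ never increases, there are $O(\Lambda)$ stages, and $e^{O(\Lambda)}$ boxes occur in all.

We claim that, with probability at least $1-e^{-\Lambda^2}$, every box $R$ created at a stage with value $t$ satisfies
$$|\mu(R)-\gamma(R)|\le\eta\,\gamma(R),\qquad\eta:=\frac1{t\Lambda^2}.\tag{7}$$

Let $\varphi_R:=\sup_R\varphi$. For every cell $Q$ that meets $R$,
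$$\gamma(Q)\lesssim\Lambda^{-10n}\mathsf v\,\varphi_R,\qquad\text{while}\qquad\gamma(R)\gtrsim\Lambda^{-2n}\varphi_R\operatorname{vol}R.\tag{8}$$
The second bound holds because $\varphi_1$ is comparable to its maximum over a side of $R$ on at least a fraction $1/(2\Lambda^2)$ of that side.

Each coordinate that has been halved has side at least $te_i/2$ in $R$. Each other coordinate has side $2\Lambda\ge e_i$. There are two cases.

(i) *At least two coordinates have been halved.* Then $\operatorname{vol}R\gtrsim t^2\Lambda^{-3n}\mathsf v$. The variable $\mu(R)$ is a sum of independent non-negative terms, bounded as in (8). By Chernoff's inequality, (7) fails with probability at most
$$2\exp\Big(-\frac{\eta^2\gamma(R)}{3\max_{Q\cap R\ne\emptyset}\gamma(Q)}\Big)\le2\exp(-c\Lambda^{5n-4}).$$

(ii) *Only the first coordinate has been halved.* Then (8) gives
$$\eta\,\gamma(R)\gtrsim\Lambda^{-2n-2}e_1\varphi_R.$$
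Only the cells that meet $\partial R$ contribute random terms to $\mu(R)$. Since $q_i\le\Lambda^{-10}L^{1/2}h_i$ and $H\subset\Lambda^3E$, a cell has width $O(L^{1/2}e_1)$ in the direction $\xi_1$. So the cells that meet the two faces normal to $\xi_1$ have total mass $O(L^{1/2}e_1\varphi_R)$. Those that meet the other faces have mass $O(\Lambda e^{-(\Lambda-1)^2/2}\varphi_R)$, which is smaller.

Because $n_0\ge2$,
$$L^{1/2}\mathsf v=\epsilon^n(\delta/\epsilon)^{n_++n_0/2}\le\delta\lesssim\Lambda^3e_1 .$$
Together with (8), this gives
$$\sum_{Q\cap\partial R\ne\emptyset}\gamma(Q)^2\lesssim\Lambda^{3-10n}e_1^2\varphi_R^2 .$$
By Hoeffding's inequality, (7) fails with probability at most $2\exp(-c\Lambda^{6n-7})$.

As $n\ge2$, a union bound proves the claim. By Step 1, the box $W$ itself satisfies (7) for every value of $\eta$ that occurs.

*Step 3: transport.* Assume (7). Let
$$\mu_j:=\sum_R\frac{\mu(R)}{\gamma(R)}\,\gamma|_R,$$
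summed over the boxes present after $j$ stages. Consider one such box, which is halved next along coordinate $i$, where its side is $l_i=te_i$.

On this box, $\mu_j$ and $\mu_{j+1}$ are product measures of equal mass that differ only in their $i$-th factors. Taking the other factors to be restrictions of $\varphi_1$, both $i$-th factors have densities between $(1-\eta)\varphi_1$ and $(1+\eta)\varphi_1$. Their distribution functions $\Gamma_0,\Gamma_1$ agree at both ends of the side. At any point $r$, we have $\varphi_1\le\varphi_1(r)$ on one side of $r$. Integrating over that side gives
$$|\Gamma_0(r)-\Gamma_1(r)|\le2\eta l_i\varphi_1(r).$$
Along the interpolation $(1-\alpha)\Gamma_0+\alpha\Gamma_1$, $0\le\alpha\le1$, each quantile therefore moves at speed at most
$$\frac{2\eta l_i}{1-\eta}\le\frac{4e_i}{\Lambda^2}.$$
So $\mu_j$ can be transported to $\mu_{j+1}$ by moving coordinate $i$ alone, by at most $4e_i/\Lambda^2$.

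Over all $O(\Lambda)$ stages, each coordinate $i$ moves by at most $e_i$. The final boxes have sides at most $e_i$, and inside each of them we couple with $\mu$ arbitrarily. After normalisation, this couples $\gamma(\cdot\mid W)$ and $\mu(\cdot\mid W)$ with difference in $\frac14E$.

The correction principle removes the conditioning at a cost below $\delta/2$. Replacing $p'_Q$ by $p_Q$ keeps the difference in $\frac12E$. ∎

### Proof of Theorem 1, upper bound

If $n_0\le1$, then $\nu=\nu_{\rm lat}$ and Theorem 2 applies. So let $n_0\ge2$.

*Choice of the points.* An admissible ellipsoid has the form $\{v:v^\top Pv\le1\}$ with $I\preceq P\preceq\delta^{-3}I$. Choose a maximal family $\mathcal E$ of admissible ellipsoids whose matrices are 1-separated in operator norm. It has $e^{O(\Lambda)}$ members. For each admissible $E$, some $E_0\in\mathcal E$ has $P\preceq P_0+I\preceq2P_0$, and hence $\frac12E_0\subset E$.

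Choose also a periodic $\delta^2$-dense set $\mathcal M\subset\mathbb R^n$, with the same period as the points $p_Q$ and with $e^{O(\Lambda)}$ elements per period. By a union bound, we can fix the $p_Q$ so that the coupling of Lemma 4 exists for all pairs in $\mathcal M\times\mathcal E$. Fix one such coupling for each pair.

*Verification.* Consider the model (2). Condition A1 follows from Lemma 1(b). Condition A3 holds because $x-\Pi(x)\in K$ for all $x$.

For A2, let $z=x-s\in K$ and $u\in\mathbb U$. In fixed enumerations, take the first $m\in\mathcal M$ within $\delta^2$ of $As+Bu$, and the first $E_0\in\mathcal E$ with $\frac12E_0\subset E_z$. These choices are Borel. Let $(Y,S)$ be the coupling for $(m,E_0)$, and put $X:=Y+\bar Az$. By Lemma 3, with probability at least $1-\delta/2$,
$$X-S\in\bar Az+E_z\subset K .$$
In total variation, the law of $S$ is within $O(\delta^2)$ of the abstract transition law. By Lemma 1(b), the law of $X$ is within $\delta/8+O(\delta^2)$ of the concrete one. The correction principle gives A2.

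Finally, $K\subset\mathcal B$ and each cell contains one state. The density is therefore at most a constant times $1/\operatorname{vol}Q=\Lambda^{10n}/\mathsf v$. By (1), this is the stated bound. ∎
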